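# ON THE MAXIMAL DEVIATION OF KERNEL ESTIMATES FOR DISTRIBUTION DENSITIES OVER FRACTAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double exponential law for the weighted maximal deviation of a kernel density estimate is known when the relevant part of the line is a finite union of intervals. We consider an arbitrary infinite compact set $B\subset\mathbb R$ instead. The density is positive and mildly regular near $B$, the bandwidth is regularly varying with index in $(-1,0)$, and the kernel has compact support, bounded variation and a Pickands exponent $\alpha\in[1,2]$. We show that the law persists for the standardized deviation, with a centering given by the Wills functional of fractional Brownian motion on $B$. For $\alpha=2$ this centering has the Bickel–Rosenblatt form if and only if $B$ is Minkowski measurable. For $\alpha<2$, in every dimension $d\in(0,1)$, Minkowski measurability is neither necessary nor sufficient; in fact, any two exponents have incomparable classes of admissible sets. Non-lattice self-similar sets whose pieces have non-overlapping convex hulls are admissible for every $\alpha$. The middle-thirds Cantor set is not admissible for kernels with a jump.

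**Keywords:** kernel density estimators, double exponential law, Pickands constant, Wills functional, Minkowski content.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with a density $f$ on $\mathbb R$. For a kernel $K$, bandwidths $h=h_n$ and a weight $\psi\ge0$, put

$$f_n(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big),\qquad \beta_n=\sqrt{nh}\,\sup_{t}\psi(t)\,|f_n(t)-\mathbf Ef_n(t)|.\tag{1}$$

Write $w=\psi\sqrt f$ and $l_n=|\log h_n|$. Gine, Koltchinskii and L. Sakhanenko [2] found conditions under which

$$\mathbf P\big(A_n(\beta_n-A_n)\le x\big)\to e^{-e^{-x}}\quad\text{for all }x\in\mathbb R,\tag{2}$$

where $A_n$ solves an integral equation involving $w$ (see also [4]). When $w$ is the indicator of an interval, this is the theorem of Bickel and Rosenblatt [3]. In that case

$$A_n=\sqrt{2dl_n}+\frac{(d/\alpha-1/2)\log l_n+c_*}{\sqrt{2dl_n}}\tag{3}$$

with $d=1$, a constant $c_*$, and an exponent $\alpha$ which measures the smoothness of $K$.

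Kartashov and A. Sakhanenko [1] removed most of the assumptions of [2] outside a main set $D$. That set still has to be a finite union of intervals, so that its boundary is finite and can be discarded. A compact set of measure zero consists of boundary points only. This leads to our question.

*Let $w$ be the indicator of a compact set $B$. For which $B$ does (2) hold with a centering of the form (3), and does the answer depend on the kernel?*

For smooth Gaussian fields, Azaïs and Wschebor [5] expressed the tail of the maximum over a Minkowski measurable set through its Minkowski content. One might therefore expect Minkowski measurability to be the answer for all kernels. We prove that this is correct for $\alpha=2$ and false, in both directions, for every $\alpha<2$. For example, some compact set admits (3) for the Epanechnikov kernel but not for the uniform kernel, and another does the opposite.

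The results are stated in Subsection 2.2 and compared with earlier work in Subsection 2.3.

## 2. Main results

### 2.1. Main assumptions

Fix a compact set $D\subset\mathbb R$. Let $N_n(S)$ be the number of intervals $[jh_n,(j+1)h_n)$, $j\in\mathbb Z$, which meet a set $S$. We use four conditions.

**(H)** $h_n=n^{-\eta}s(n)$, where $0<\eta<1$ and $s$ is slowly varying.

**(K)** $K$ is right-continuous, vanishes outside $[-1/2,1/2]$, has total variation $K_1<\infty$, and $\int K^2=1$. For some $C_1>0$ and $\alpha\le2$,
$$\int(K(x+t)-K(x))^2dx\sim C_1|t|^\alpha\quad\text{as }t\to0.$$

**(F)** On a compact neighbourhood of $D$ the density is positive, and the modulus of continuity of $\sqrt f$ at scale $\delta$ is $o(1/|\log\delta|)$.

**(W)** The function $w$, which may depend on $n$, vanishes outside $D$, and $\sup w=1$. Moreover, $L_n:=\log N_n(\{w>0\})\to\infty$, and $\log N_n(\{w>1-\varepsilon\})\sim L_n$ for every $\varepsilon\in(0,1)$.

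Condition (W) involves no continuity or monotonicity. It holds for the indicator of any infinite subset of $D$.

The integral in (K) equals $\iint(|t|-|v-v'|)_+\,dK(v)dK(v')$. Hence $\alpha\ge1$, with equality exactly when $K$ has a jump. Lipschitz kernels have $\alpha=2$. The kernels proportional to $(1-4x^2)_+^\gamma$, $0<\gamma<1/2$, have $\alpha=1+2\gamma$.

Let $Y$ be a fractional Brownian motion with $Y(0)=0$ and $\mathbf E(Y(t)-Y(s))^2=|t-s|^\alpha$. For bounded $S\subset\mathbb R$ put
$$Z(t)=e^{Y(t)-|t|^\alpha/2},\qquad Z_S=\sup_{t\in S}Z(t),\qquad \mathcal W_\alpha(S)=\mathbf EZ_S .$$
Let $\Psi$ be the standard normal tail, with $\Psi(\infty)=0$. For $u>0$ define

$$\tau_u=(C_1u^2)^{1/\alpha},\qquad \Lambda_n(u)=2\,\mathbf E\sup_t\Psi\big(u/w(t)\big)\,Z(\tau_ut/h_n).\tag{4}$$

For $0<d\le1$ and compact $B$, the *Pickands content* and the Minkowski content are
$$\mathcal P_\alpha^d(B)=\lim_{\lambda\to\infty}\frac{\mathcal W_\alpha(\lambda B)}{\lambda^{d}},\qquad \mathcal M^d(B)=\lim_{r\to0}\frac{|\{x:\operatorname{dist}(x,B)\le r\}|}{r^{1-d}} .$$
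We say that a content *exists* if the limit exists and is positive and finite. The set is Minkowski measurable if $\mathcal M^d(B)$ exists for some $d$.

### 2.2. Main results

**Theorem 1.** *Assume (H), (K), (F) and (W). A sequence $A_n\to\infty$ satisfies (2) if and only if $\Lambda_n(A_n)\to1$. Such sequences exist, and for all of them $A_n^2\sim2L_n$.*

**Corollary 2.** *Assume (H), (K) and (F). Let $w$ be the indicator of an infinite compact set $B\subset D$, and let $0<d\le1$. Then (2) holds with the centering (3), for some $c_*$, if and only if $\mathcal P^d_\alpha(B)$ exists. In that case*
$$e^{c_*}=\sqrt{2/\pi}\;(2d)^{d/\alpha-1/2}\,C_1^{d/\alpha}\,\mathcal P_\alpha^d(B).$$

Our question is thus reduced to the existence of the Pickands content.

**Theorem 3.** *(a) Let $B$ be compact and $0<d\le1$. Then $\mathcal P^d_2(B)$ exists if and only if $\mathcal M^d(B)$ exists, and*
$$\mathcal P_2^d(B)=2^{-d/2}\pi^{-1/2}\,\Gamma\big(\tfrac{3-d}2\big)\,\mathcal M^d(B).$$

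*(b) Let $0<d<1$, and let $\alpha,\alpha'\in[1,2]$ be distinct. There is a countable compact set $B$ such that $\mathcal P_\alpha^d(B)$ exists, while the lower and upper limits of $\lambda^{-d}\mathcal W_{\alpha'}(\lambda B)$ are positive, finite and different.*

Take one of the two exponents in (b) equal to $2$. We see that for $\alpha<2$ and $0<d<1$, the existence of $\mathcal M^d(B)$ is neither necessary nor sufficient for (3).

We call $B$ *self-similar* if it is compact, has more than one point, and is the union of $m\ge2$ similar copies of itself whose convex hulls have disjoint interiors. If the ratios are $r_1,\dots,r_m$, the dimension $d$ is given by $\sum r_i^d=1$. The set is *non-lattice* if the numbers $\log r_i$ are not all integer multiples of one number. Let $\mathcal C_r$ be the Cantor set with $\mathcal C_r=r\mathcal C_r\cup(1-r+r\mathcal C_r)$.

**Theorem 4.** *(a) If $B$ is a non-lattice self-similar set of dimension $d$, then $\mathcal P_\alpha^d(B)$ exists for every $\alpha\in[1,2]$.*

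*(b) If $0<r\le1/3$, then $\mathcal P_1^d(\mathcal C_r)$ exists for no $d$.*

For weights on the sets in (a), the centering has the same shape as in [1] and [2].

**Corollary 5.** *Assume (H), (K) and (F). Let $B\subset D$ be as in Theorem 4(a), and let $\mu$ be its self-similar probability measure with weights $r_i^d$. Let $w$ be a fixed function which vanishes off $B$, has maximum $1$, and has modulus of continuity $o(1/|\log\delta|)$ on $B$. Then (2) holds whenever $A_n\to\infty$ and*

$$2\,\mathcal P_\alpha^d(B)\,(C_1A_n^2)^{d/\alpha}\int_B\Psi(A_n/w)\,d\mu\sim h_n^d .\tag{5}$$

### 2.3. Comparison with earlier results

An interval is a non-lattice self-similar set: use the ratios $1/3$ and $2/3$. Its Pickands content is $2^{-1/\alpha}H(\alpha)$ times its length, where $H(\alpha)$ is the constant of Pickands [12]. So for an interval, (5) reduces to equation (13) of [1]. Unlike [1] and [2], we consider only compactly supported weights and say nothing about the tails of $f$.

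Exact asymptotics for Gaussian extremes are known on manifolds of positive reach (Qiao [6] and the references there) and on uniform grids (Piterbarg [7]). Weber [8] gave bounds in terms of covering numbers. The closest work is [5]. It treats smooth fields in any dimension, and it contains the Gaussian counterpart of the sufficiency in Theorem 3(a).

Proposition 7 below gives, for every bounded nonempty $B\subset\mathbb R$ and every process $\xi$ considered there,
$$\mathbf P\Big(\sup_B|\xi|>u\Big)\sim2\Psi(u)\,\mathcal W_\alpha(\tau_uB),\qquad u\to\infty .$$
Theorem 3 therefore shows that, on the line, the hypothesis of Minkowski measurability is necessary for a pure power prefactor when $\alpha=2$. It also shows that this hypothesis is the wrong one when $\alpha<2$.

Several tools are borrowed. The quantity $\mathcal W_\alpha$ is the Wills functional in the Gaussian form of Vitale [9]; see [10] for non-convex sets. Its translation invariance is the stationarity of the Brown–Resnick process [11]. Section 4 adapts the double sum method of [12]. Uniform versions of its local lemma are in [13], and conditioning at a point of maximal variance is used in [14]. The renewal argument for self-similar sets goes back to Lalley [15].

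Lattice self-similar sets with $d<1$ are not Minkowski measurable (see [16] for the sets $\mathcal C_r$). So (3) fails on every $\mathcal C_r$, $r<1/2$, when $\alpha=2$. For $\alpha<2$ we do not settle the lattice case beyond Theorem 4(b).

## 3. Proofs of main results

### 3.1. Main auxiliary propositions

Below, $c$ and $C$ are positive constants which may change from line to line. We omit the index $\alpha$ when it is fixed. For a bounded function $g\ge0$ with bounded support, put
$$\mathcal W[g]=\mathbf E\sup_t g(t)Z(t),\qquad I_j=[j,j+1),\qquad g_j=\sup_{I_j}g .$$
We use the fact that $\Psi(y)e^{y^2/2}$ decreases, and the relations

$$\frac{\Psi(y-x/y)}{\Psi(y)}\le e^{2x_+}\quad(y\ge1),\qquad \frac{\Psi(y-x/y)}{\Psi(y)}\to e^x\quad(y\to\infty).\tag{6}$$

The convergence in (6) is locally uniform in $x$.

**Proposition 6.** *Let $1\le\alpha\le2$, and let all sets below be bounded. The constants depend only on $\alpha$.*

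*(a) If $G$ is a nonnegative measurable functional, positively homogeneous of degree one, then $\mathbf EG(Z(s+\cdot))$ does not depend on $s$. The value $\mathcal W(S)$ is invariant under translations and reflections, and $\mathcal W(\lambda S)$ is continuous and nondecreasing in $\lambda>0$.*

*(b) If $\inf S'-\sup S\ge\delta\ge0$, then*
$$\mathcal W(S)+\mathcal W(S')-\mathcal W(S\cup S')=\mathbf E\min(Z_S,Z_{S'})\le Ce^{-\delta^\alpha/8}.$$

*(c) $c\sum_jg_j\le\mathcal W[g]\le C\sum_jg_j$.*

*(d) If $\sup S_k\le\inf S_{k+1}$ and $a_k\ge0$ for finitely many $k$, then*
$$0\le\sum_k a_k\mathcal W(S_k)-\mathbf E\max_k a_kZ_{S_k}\le C\sum_k a_k .$$

**Proposition 7.** *Let $\xi$ be a continuous centered stationary Gaussian process with covariance $r$. Suppose that $r(0)=1$, that $r(t)=0$ for $|t|\ge1$, and that $2(1-r(t))\sim C_1|t|^\alpha$ as $t\to0$, where $1\le\alpha\le2$. Put $\xi_u(t)=\xi(t/\tau_u)$.*

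*Let $\varepsilon_u\to0$. Consider functions $b:\mathbb R\to(0,\infty]$ which are finite only on a bounded set and satisfy $|b/u-1|\le\varepsilon_u$ on that set. Put $g=\Psi\circ b$. Then, as $u\to\infty$, uniformly in $b$,*

$$\mathbf P\big(|\xi_u(t)|\le b(t)\text{ for all }t\big)=e^{-2\mathcal W[g]}+o(\mathcal W[g]).\tag{7}$$

*In addition, for $u\ge2$ and $u/2\le v\le2u$,*

$$\mathbf P\Big(\sup_{[0,1]}|\xi_u|>v\Big)\le C\Psi(v).\tag{8}$$

**Proposition 8.** *Fix $0<d<1$. There are numbers $m_\alpha(\varepsilon)\in(0,\infty)$, for $\alpha\in[1,2]$ and $\varepsilon\in[0,1/2]$, with the following properties.*

*(a) For every $\varepsilon$ and every $\kappa\in(-1,1)$ there is a countable compact set $B(\varepsilon,\kappa)$ such that, for every $\alpha$, as $\lambda\to\infty$,*
$$\lambda^{-d}\,\mathcal W_\alpha(\lambda B(\varepsilon,\kappa))=\big(1+\kappa\sin\sqrt{\log\lambda}\,\big)\,m_\alpha(\varepsilon)+o(1).$$

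*(b) If $\alpha\ne\alpha'$, then the functions $m_\alpha$ and $m_{\alpha'}$ are not proportional.*

Propositions 6 and 7 are proved in Section 4, and Proposition 8 in Section 5.

### 3.2. Gaussian approximation

Let $\xi$ be the continuous stationary Gaussian process with covariance $r(t)=\int K(x)K(x+t)dx$. By (K), Proposition 7 applies to it. The next lemma follows [3] and Section 5 of [1].

**Lemma 9.** *Under (H), (K), (F) and (W), for each $n$ the sample and $\xi$ can be defined on one probability space so that*
$$\beta_n=\sup_tw(t)|\xi(t/h)|+o_P(l_n^{-1/2}).$$

*Proof.* Put $TG(t)=h^{-1/2}\int G(t-hv)\,dK(v)$. Then $|TG(t)|$ is at most $K_1h^{-1/2}$ times the oscillation of $G$ on $[t-h/2,t+h/2]$. If $F_n$ and $F$ are the empirical and true distribution functions, then
$$\sqrt{nh}\,(f_n-\mathbf Ef_n)=T\big(\sqrt n(F_n-F)\big).$$
By the Komlós–Major–Tusnády theorem [17], there is a two-sided Wiener process $U$ such that
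$$\sup_x\big|\sqrt n(F_n-F)(x)-G(x)+G(\infty)F(x)\big|=O_P\Big(\frac{\log n}{\sqrt n}\Big),\qquad G(x)=\int_{-\infty}^x\sqrt f\,dU .$$
On $D$ we have $TF=O(\sqrt h)$. So, by (H), $\sqrt{nh}(f_n-\mathbf Ef_n)=TG+o_P(l_n^{-1/2})$ uniformly on $D$. The process $TU(t)$ is distributed as $\xi(t/h)$.

Cover $D$ by $O(1/h)$ intervals $[t_i-h/2,t_i+h/2]$ with $t_i\in D$. On the $i$th interval,
$$TG-\sqrt f\,TU=T\big(G-\sqrt{f(t_i)}\,U\big)+\big(\sqrt{f(t_i)}-\sqrt f\,\big)TU .$$
On $[t_i-h,t_i+h]$ the increments of $G-\sqrt{f(t_i)}\,U$ are those of a time-changed Wiener process. Its total time is at most $2h\omega_n^2$, where $\omega_n=o(1/l_n)$ by (F). The reflection principle and a union bound over $i$ show that both terms on the right are $O_P(\omega_n\sqrt{l_n})=o_P(l_n^{-1/2})$, uniformly on $D$. It remains to multiply by $\psi=w/\sqrt f$, which is bounded. □

### 3.3. Proof of Theorem 1

For $u\ge1$ put $q=\tau_u/h$. The number of cells $I_j$ which meet $qS$ lies between $cN_n(S)$ and $Cu^2N_n(S)$. So Proposition 6(c) gives

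$$c\,\Psi\Big(\frac u{1-\varepsilon}\Big)N_n(\{w>1-\varepsilon\})\le\Lambda_n(u)\le Cu^2\Psi(u)e^{L_n}.\tag{9}$$

Let $u_n\ge1$. By (9) and (W), $\Lambda_n(u_n)\to\infty$ if $\limsup u_n^2/(2L_n)<1$, and $\Lambda_n(u_n)\to0$ if $\liminf u_n^2/(2L_n)>1$. The function $\Lambda_n$ is continuous by dominated convergence. Hence there are $A_n^0\to\infty$ with $\Lambda_n(A_n^0)=1$ for large $n$. Also, $u_n^2\sim2L_n$ whenever $\Lambda_n(u_n)$ has a positive finite limit.

Now let $u=u_n$ satisfy $u^2\sim2L_n$ and $\Lambda_n(u)\to\kappa\in[0,\infty)$. We claim that

$$\mathbf P\big(u(\beta_n-u)\le x\big)\to\exp(-\kappa e^{-x}).\tag{10}$$

Since $L_n\le l_n+C$, Lemma 9 allows us to replace $\beta_n$ by $\sup_t w(t)|\xi_u(qt)|$. Choose $\varepsilon_n\to0$ so slowly that
$$\varepsilon_nu^2\to\infty,\qquad u^2e^{L_n}\Psi((1+\varepsilon_n)u)\to0 .$$
By Proposition 6(c), the points with $w\le1/(1+2\varepsilon_n)$ contribute $o(1)$ to $\Lambda_n(u)$. By (8), the probability that $w(t)|\xi_u(qt)|>u+x/u$ at one of these points tends to zero.

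At the remaining points put $b(qt)=(u+x/u)/w(t)$, and put $b=\infty$ elsewhere. By (6), $\Psi(b(qt))\sim e^{-x}\Psi(u/w(t))$ uniformly over the remaining points. Hence $2\mathcal W[\Psi\circ b]\to\kappa e^{-x}$, and (7) gives (10). The case $\kappa=1$ is the sufficiency.

Conversely, let (2) hold with $A_n\to\infty$. Both $\beta_n-A_n$ and $\beta_n-A_n^0$ tend to zero in probability, so $A_n^2\sim2L_n$. By (10), every finite limit point of $\Lambda_n(A_n)$ equals $1$.

Suppose that $\Lambda_n(A_n)\to\infty$ along a subsequence. By (9) and continuity, there are $u_n>A_n$ with $\Lambda_n(u_n)=2$. Then $\mathbf P(\beta_n\le A_n)\le\mathbf P(\beta_n\le u_n)\to e^{-2}$, which contradicts (2). □

### 3.4. Proof of Corollary 2

Let $A_n$ be given by (3), and put $q_n=\tau_{A_n}/h_n$. Then $\Lambda_n(A_n)=2\Psi(A_n)\mathcal W(q_nB)$, and direct substitution gives
$$2\Psi(A_n)\,q_n^d\to\sqrt{2/\pi}\,(2d)^{d/\alpha-1/2}C_1^{d/\alpha}e^{-c_*}.$$
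By Theorem 1, (2) holds if and only if $q_n^{-d}\mathcal W(q_nB)$ tends to the reciprocal of this limit. By (H), $q_n\to\infty$ and $q_{n+1}/q_n\to1$. Since $\mathcal W(\lambda B)$ is monotone, convergence along $q_n$ is equivalent to convergence as $\lambda\to\infty$. □

### 3.5. Proof of Theorem 3

(a) For $\alpha=2$ we have $Y(t)=tY(1)$. Let $v(r)$ be the measure of the closed $r$-neighbourhood of $B$. Completing the square gives
$$\mathcal W_2(\lambda B)=\frac1{\sqrt{2\pi}}\int e^{-\operatorname{dist}(x,\lambda B)^2/2}dx=\frac\lambda{\sqrt{2\pi}}\int_{[0,\infty)}e^{-\lambda^2y/2}\,dv(\sqrt y).$$
By Karamata's Tauberian theorem [18, XIII.5], $v(\sqrt y)\sim My^{(1-d)/2}$ as $y\to0$ if and only if the last integral is asymptotic to $M\Gamma(\frac{3-d}2)(\lambda^2/2)^{-(1-d)/2}$. This is the assertion.

(b) By Proposition 8(b), there is an $\varepsilon$ with
$$m_\alpha(\varepsilon)m_{\alpha'}(0)\ne m_\alpha(0)m_{\alpha'}(\varepsilon).$$
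For a small $\delta>0$, let $B$ consist of translates of $B(0,\delta m_\alpha(\varepsilon))$ and $B(\varepsilon,-\delta m_\alpha(0))$ lying in disjoint intervals. By Propositions 6(b) and 8(a), for every $\gamma\in[1,2]$,
$$\frac{\mathcal W_\gamma(\lambda B)}{\lambda^{d}}=m_\gamma(0)+m_\gamma(\varepsilon)+\delta\big[m_\alpha(\varepsilon)m_\gamma(0)-m_\alpha(0)m_\gamma(\varepsilon)\big]\sin\sqrt{\log\lambda}+o(1).$$
The bracket vanishes for $\gamma=\alpha$ and does not vanish for $\gamma=\alpha'$. □

### 3.6. Proof of Theorem 4

Let $B$ be self-similar of dimension $d$. Iterating its decomposition, we can write it as a union of copies with ratios $\rho_k\asymp1/\lambda$ and $\sum\rho_k^d=1$, whose convex hulls have disjoint interiors. So $\lambda B$ meets $\asymp\lambda^d$ unit cells, and Proposition 6(c) gives

$$\mathcal W(\lambda B)\asymp\lambda^d,\qquad\lambda\ge1.\tag{11}$$

(a) Put $\varphi(x)=e^{-dx}\mathcal W(e^xB)$ for $x\ge0$, and $\varphi(x)=0$ for $x<0$. By Proposition 6(a) and (d),
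$$\varphi(x)=\sum_ir_i^d\,\varphi(x+\log r_i)+z(x),$$
where $z$ vanishes for $x<0$, is piecewise continuous, and is $O(e^{-dx})$. Thus $z$ is directly Riemann integrable. The distribution with masses $r_i^d$ at the points $-\log r_i$ is non-arithmetic. By the key renewal theorem [18, XI.1], $\varphi$ has a finite limit, which is positive by (11).

(b) Now $\alpha=1$, so $Y$ is a Wiener process. By (11), only the value of $d$ with $2r^d=1$ has to be considered. For $\theta>0$ put $Q(\theta)=\mathcal W_1(4\theta^2\mathcal C_r)$. Brownian scaling and the Cameron–Martin formula give

$$Q(\theta)=\mathbf E\max_{t\in\mathcal C_r}e^{2\theta(Y(t)-\theta t)}=e^{-\theta^2/2}\,\mathbf Ee^{\theta V},\qquad V=2\max_{\mathcal C_r}Y-Y(1).\tag{12}$$

We have $V\ge0$, because $0,1\in\mathcal C_r$.

Suppose that $Q(\theta)\sim\kappa\theta^{2d}$ with $\kappa>0$. We first show that the error is then extremely small. By Proposition 6(b),
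$$0\le R(\theta):=2Q(\sqrt r\,\theta)-Q(\theta)\le Ce^{-(1-2r)\theta^2/2}.$$
Iteration gives $Q(\theta)=2^{-k}Q(r^{-k/2}\theta)+\sum_{j=1}^k2^{-j}R(r^{-j/2}\theta)$. Letting $k\to\infty$, we get

$$0\le Q(\theta)-\kappa\theta^{2d}\le Ce^{-\gamma\theta^2/2},\qquad\gamma=(1-2r)/r\ge1 .\tag{13}$$

For complex $\theta=x+iy$ with $x\ge0$, put
$$J(\theta)=\mathbf Ee^{\theta V}-\kappa\theta^{2d}e^{\theta^2/2}.$$
This function is analytic for $x>0$ and continuous for $x\ge0$, and $J(0)=1$. It is bounded on the imaginary axis. By (11)–(13),

$$|J(x)|\le Ce^{(1-\gamma)x^2/2},\qquad |J(\theta)|\le C(1+|\theta|^2)e^{x^2/2}.\tag{14}$$

We claim that $J$ is bounded. Fix $\delta>0$, and consider $J(\theta)e^{i\delta\theta^2}$ in the first quadrant. Its modulus is $|J(\theta)|e^{-2\delta xy}$, so by (14) it is bounded on both axes and on the ray $x=\delta y$. This ray cuts the quadrant into two sectors of opening less than $\pi/2$, and the function has order at most $2$.

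By the Phragmén–Lindelöf theorem, it is bounded in the quadrant. It is therefore bounded by its supremum on the two axes, which does not depend on $\delta$. Letting $\delta\to0$ and using $J(\bar\theta)=\overline{J(\theta)}$, we obtain the claim.

Let $r<1/3$, so that $\gamma>1$. For each $N>0$, the function $e^{N\theta}J(\theta)$ is bounded on the axes and has order at most $1$. By the Phragmén–Lindelöf theorem it is bounded in both quadrants, and hence by $\sup_y|J(iy)|$. Letting $N\to\infty$ gives $J\equiv0$, which contradicts $J(0)=1$.

Let $r=1/3$, so that $1/2<d<1$. For $a>0$, closing the contour to the right gives $\int_{\mathbb R}J(iy)(a+iy)^{-2}dy=0$. Since $\frac1{2\pi}\int e^{iyv}(a+iy)^{-2}dy=ve^{-av}$ for $v\ge0$, this means that
$$a^2\,\mathbf E\big[Ve^{-aV}\big]=\frac\kappa{2\pi}\int_{\mathbb R}(iy)^{2d}e^{-y^2/2}\frac{a^2\,dy}{(a+iy)^2}.$$
The left side is nonnegative. As $a\to\infty$, the right side tends to
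$$\frac{\kappa\cos\pi d}{\pi}\int_0^\infty y^{2d}e^{-y^2/2}dy<0 .$$
This contradiction completes the proof. □

### 3.7. Proof of Corollary 5

Each set $\{w>1-\varepsilon\}$ contains a copy of $B$. Hence (W) holds, and (5) forces $A_n^2\sim2dl_n$. Put $u=A_n$ and $q=\tau_u/h$.

Split $B$, as before (11), into copies $B_k$ with ratios $\rho_k\asymp\sqrt h$. Then $\mu(B_k)=\rho_k^d$, and $w$ oscillates by $o(1/l_n)$ on each $B_k$. The copies on which $\min w<1/2$ contribute $O(q^d\Psi(3u/2))=o(1)$ to both $\Lambda_n(u)$ and $q^d\int\Psi(u/w)d\mu$.

On the other copies, $\Psi(u/w)=(1+o(1))a_k$ uniformly, for some constants $a_k$. Summing over these copies and using Proposition 6(d), we get
$$\Lambda_n(u)=(2+o(1))\sum_ka_k\big(\mathcal W(q\rho_kB)+O(1)\big)+o(1).$$
Since $q\rho_k\to\infty$ uniformly in $k$, the right side equals $(2+o(1))\mathcal P_\alpha^d(B)\,q^d\int\Psi(u/w)d\mu+o(1)$. This tends to $1$ by (5), and Theorem 1 applies. □

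## 4. Proofs of Propositions 6 and 7

We use the following standard consequence of the inequalities of Dudley and Borell.

**(G)** Let $X$ be a continuous centered Gaussian field on a fixed interval or square. Suppose that it vanishes at some point and that $\mathbf E(X(p)-X(p'))^2\le C|p-p'|^\alpha$. Then every exponential moment of $\sup|X|$, and of each Hölder norm of order less than $\alpha/2$, is bounded uniformly over such fields.

### 4.1. Proof of Proposition 6

(a) For a centered Gaussian field $X$ put $e_X=\exp(X-\frac12\operatorname{Var}X)$. By the Cameron–Martin formula, under the measure with density $e_X(p_0)$ the field $e_X/e_X(p_0)$ has the original law of $e_{X-X(p_0)}$. So, for homogeneous $G$,

$$\mathbf EG(e_X)=\mathbf EG(e_{X-X(p_0)}).\tag{15}$$

Since $Y$ has stationary increments, this gives the first assertion and the translation invariance. Reflection invariance is clear, and continuity follows by dominated convergence.

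If $\lambda^\alpha=\lambda_1^\alpha+\lambda_2^\alpha$, then $Z(\lambda\,\cdot)$ has the law of $Z(\lambda_1\cdot)Z'(\lambda_2\cdot)$, where $Z'$ is an independent copy of $Z$. As $\mathbf EZ'(t)=1$, Jensen's inequality gives the monotonicity.

(b) The equality is obvious. Suppose first that $S$ and $S'$ are unit intervals. With $X(s,t)=(Y(s)+Y(t))/2$ we have
$$\min(Z(s),Z(t))\le\sqrt{Z(s)Z(t)}=e^{-|s-t|^\alpha/8}e_X(s,t).$$
By (15) and (G), $\mathbf E\sup_{S\times S'}e_X\le C$, and the bound follows.

In general, cover $S$ and $S'$ by consecutive unit intervals, starting from the gap between them. This gives the bound $C\sum_{i,j\ge0}e^{-(\delta+i+j)^\alpha/8}$. It is at most $Ce^{-\delta^\alpha/8}$, because $\alpha\ge1$.

(c) Put $M_j=\sup_{I_j}gZ$. By (a), $g_j\le\mathbf EM_j\le Cg_j$, which gives the upper bound. By (b),

$$\mathbf E\min(M_i,M_j)\le C(g_i+g_j)e^{-c|i-j|^\alpha}.\tag{16}$$

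Fix a large integer $k$. Choose a residue class modulo $k$ which carries at least the fraction $1/k$ of $\sum g_j$. On this class apply

$$\max_j M_j\ge\sum_jM_j-\sum_{i<j}\min(M_i,M_j).\tag{17}$$

By (16), for large $k$ the expectation of the right side is at least half the sum of $g_j$ over the class.

(d) Put $M_k=a_kZ_{S_k}$. Order the indices so that $j\prec k$ implies $a_j\le a_k$. Then
$$\sum_kM_k-\max_kM_k=\sum_k\min\Big(M_k,\max_{j\prec k}M_j\Big).$$
The $k$th term is at most $a_k[\min(Z_{S_k},Z_{S^-})+\min(Z_{S_k},Z_{S^+})]$, where $S^-$ and $S^+$ are the unions of the sets to the left and to the right of $S_k$. Now apply (b) with $\delta=0$. □

### 4.2. Two lemmas

Let $r_u(t)=r(t/\tau_u)$. We have $|r(t)|<1$ for $t\ne0$, since otherwise $|r(kt)|=1$ for all integers $k$. Hence $\inf r>-1$, and

$$u^2(1-r_u(t))\le C|t|^\alpha\ \ (t\in\mathbb R),\qquad u^2(1-r_u(t))\ge c|t|^\alpha\ \ (|t|\le3\tau_u).\tag{18}$$

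Also, $u^2(1-r_u(t))\to|t|^\alpha/2$ locally uniformly.

**Lemma 10.** *Fix $T>0$. Uniformly in $b$ and in intervals $I$ of length $T$,*
$$\mathbf P\big(\xi_u(t)>b(t)\text{ for some }t\in I\big)=\mathcal W[g1_I]+o\big(\sup\nolimits_Ig\big).$$

*Proof.* By stationarity and Proposition 6(a), we may assume that $I\subset[0,T]$. Write $\xi_u(t)=r_u(t)\xi_u(0)+\zeta_u(t)/u$, where $\zeta_u$ is independent of $\xi_u(0)$. Conditioning on $\zeta_u$ shows that, for large $u$, the probability equals
$$\mathbf E\sup_t\Psi\Big(b(t)-\frac{x_u(t)}{b(t)}\Big),\qquad x_u=\frac b{ur_u}\,\zeta_u-b^2\,\frac{1-r_u}{r_u}.$$
The supremum is over those $t\in I$ at which $b$ is finite.

The covariance of $\zeta_u$ converges to that of $Y$, and $\zeta_u$ satisfies (G) by (18). So $\zeta_u\Rightarrow Y$ in $C[0,T]$. Along any sequence $u\to\infty$ we may assume, by Skorokhod's theorem, that this convergence is almost sure.

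Then $x_u(t)-\log Z(t)\to0$ uniformly in $t$ and $b$, and $x_u\le2\sup|\zeta_u|$. By (6) and (G),
$$\mathbf E\sup_t\Big|\frac{\Psi(b-x_u/b)}{\Psi(b)}-Z\Big|\to0$$
uniformly in $b$. The lemma follows. □

**Lemma 11.** *Let $X$ be a continuous centered Gaussian field on a unit square. Suppose that $\mathbf E(X(p)-X(p'))^2\le Cu^{-2}|p-p'|^\alpha$ and $\operatorname{Var}X\le\sigma^2$, where $1/2\le\sigma^2\le1$. Then, for $u\ge2$ and $u/2\le v\le2u$,*
$$\mathbf P(\sup X>v)\le C\Psi(v)e^{-v^2(1-\sigma^2)/2}.$$

*Proof.* Let $p_0$ be a point of maximal variance. Write $X=\rho X(p_0)+X'$, where $X'$ is independent of $X(p_0)$ and $\rho$ is a nonrandom function. Then $|\rho|\le1$, and the field $uX'$ satisfies (G).

With $S=\sup X'\ge0$ we have $\sup X\le|X(p_0)|+S$. So, by (6) and (G),
$$\mathbf P(\sup X>v)\le2\mathbf E\Psi\Big(\frac{v-S}\sigma\Big)\le2\Psi(v/\sigma)\,\mathbf Ee^{8uS}\le C\Psi(v/\sigma).$$
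It remains to use the monotonicity of $\Psi(y)e^{y^2/2}$. □

### 4.3. Proof of Proposition 7

Inequality (8) is Lemma 11 with $\sigma=1$.

Let $E_j^\pm$ be the event that $\pm\xi_u(t)>b(t)$ for some $t\in I_j$. Apply Lemma 11 to the fields $(\xi_u(s)\pm\xi_u(t))/2$ on $I_i\times I_j$, with $v=\inf_{I_i\cup I_j}b$. Their variances are $(1\pm r_u(t-s))/2$. For $|i-j|\le2\tau_u$ and large $u$, (18) and the bound $\inf r>-1$ give

$$\mathbf P(E_i^+\cap E_j^+)\le C(g_i+g_j)e^{-c|i-j|^\alpha},\qquad\mathbf P(E_i^+\cap E_j^-)\le C(g_i+g_j)e^{-cu^2}.\tag{19}$$

The same bounds hold with both signs reversed.

Put $\Sigma=\sum g_j$. Fix an integer $T$, and group the cells into consecutive blocks $J_k$ of $T$ cells each. This can be done in $T$ ways, and a pair $i\ne j$ is separated by at most $|i-j|$ of them. By averaging, we can choose the blocks so that

$$\sum_{i,j\text{ in different blocks}}(g_i+g_j)e^{-c|i-j|^\alpha}\le\frac{C\Sigma}T .\tag{20}$$

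This choice is what makes the argument uniform in $b$. By (16), (17) and (20),
$$0\le\sum_k\mathcal W[g1_{J_k}]-\mathcal W[g]\le C\Sigma/T .$$

Let $F_k$ be the event that $|\xi_u|>b$ somewhere in $J_k$, and put $p_k=\mathbf P(F_k)$. By Lemma 10, the second bound in (19) and the last display,

$$\Big|\sum_kp_k-2\mathcal W[g]\Big|\le C\Sigma/T+o(\Sigma).\tag{21}$$

Write $k'\sim k$ if the distance between $J_k$ and $J_{k'}$ is at most $\tau_u$. The event $F_k$ is independent of the family $\{F_{k'}:k'\not\sim k\}$. For such families, Theorem 1 of [19] gives
$$\Big|\mathbf P\Big(\bigcap_kF_k^c\Big)-e^{-\sum p_k}\Big|\le\sum_{k\sim k'}p_kp_{k'}+\sum_{k\sim k',\,k\ne k'}\mathbf P(F_k\cap F_{k'}).$$
By (8), the first sum is $O(\Sigma\,\tau_u\Psi(u/2))=o(\Sigma)$. By (19) and (20), the second is at most $C\Sigma/T+o(\Sigma)$.

Together with (21), this bounds the error in (7) by $C\Sigma/T+o(\Sigma)$. Since $T$ is arbitrary and $\Sigma\le C\mathcal W[g]$, we obtain (7). □

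## 5. Proof of Proposition 8

### 5.1. Construction of the sets

Let $P_\varepsilon^k=\{0,\varepsilon\}+\{0,1,\dots,k-1\}$. By Proposition 6(a) and (b), the sequence $\mathcal W(\lambda P_\varepsilon^k)$ is subadditive in $k$, and it becomes superadditive after a constant $C$ is subtracted. So there is a number $H_\varepsilon(\lambda)$ with

$$0\le\mathcal W(\lambda P_\varepsilon^k)-kH_\varepsilon(\lambda)\le C\qquad\text{for all }k,\lambda.\tag{22}$$

By Proposition 6(a) and (c), $H_\varepsilon$ is nondecreasing and $H_\varepsilon(\lambda)\asymp\min(1,\lambda)$. Define
$$m_\alpha(\varepsilon)=\int_0^\infty H_\varepsilon(\lambda)\lambda^{-d-1}d\lambda\in(0,\infty).$$

For $k\ge1$ put
$$a(x)=1+\kappa\sin\sqrt x,\qquad x_k=\sqrt k,\qquad n_k=\big\lceil a(x_k)e^{dx_k}(x_{k+1}-x_k)\big\rceil .$$
Lay consecutive intervals of lengths $n_ke^{-x_k}$ on the line. Their total length is finite, since $d<1$. In the $k$th interval place a translate of $e^{-x_k}P_\varepsilon^{n_k}$. The closure of the union is $B=B(\varepsilon,\kappa)$. It does not depend on $\alpha$.

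Let $y=\log\lambda$. The intervals with $k>4y^2/(1-d)^2$ have total length $O(1/\lambda)$. So they contribute $O(1)$ to $\mathcal W(\lambda B)$, and also to the series below. Applying Proposition 6(d) and (22) to the other $O(y^2)$ intervals, we get
$$\mathcal W(\lambda B)=\sum_kn_kH_\varepsilon(\lambda e^{-x_k})+O(y^2).$$
With $\varphi(s)=e^{-ds}H_\varepsilon(e^s)$, this reads
$$\lambda^{-d}\mathcal W(\lambda B)=\sum_kn_ke^{-dx_k}\varphi(y-x_k)+o(1).$$

The function $\varphi$ is locally Riemann integrable, it is $O(e^{-c|s|})$, and its integral is $m_\alpha(\varepsilon)$. Also $n_ke^{-dx_k}\sim a(x_k)(x_{k+1}-x_k)$, and $a(x_k)=a(y)+o(1)$ while $x_k-y$ stays bounded. The series is thus a Riemann sum whose mesh near $y$ tends to zero. It equals $a(y)m_\alpha(\varepsilon)+o(1)$, which proves (a).

### 5.2. The effect of doubling a point

Put
$$\omega(s)=\mathbf E(Z(s)-1)_+=1-2\Psi(s^{\alpha/2}/2)\asymp\min(1,s^{\alpha/2}).$$
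For $0<\varepsilon\le1/2$ define
$$\Delta(\lambda,\varepsilon)=H_\varepsilon(\lambda)-H_0(\lambda)\ge0,\qquad \Theta(\lambda,\varepsilon)=\omega(\lambda\varepsilon)-\Delta(\lambda,\varepsilon).$$

**Lemma 12.** *(i) $0\le\Theta(\lambda,\varepsilon)\le\min\big(\omega(\lambda\varepsilon),\,Ce^{-\lambda^\alpha/32}\big)$.*

*(ii) If $\alpha<2$, then $\Theta(\lambda,\varepsilon)\ge c\varepsilon^{\alpha/2}$ for $1\le\lambda\le2$ and all small $\varepsilon$.*

*(iii) For every $\gamma\in(0,\alpha/2)$, we have $\Delta(\lambda,\varepsilon)\le C_\gamma\min(1,\lambda)\min(1,(\lambda\varepsilon)^\gamma)$.*

*Proof.* Put $s=\lambda\varepsilon$. Pass from $\lambda P_0^k$ to $\lambda P^k_\varepsilon$ by adding the points $\lambda j+s$ one at a time. For the $j$th step, translate the current set so that $\lambda j$ moves to $0$, and call the result $\{0\}\cup S$ with $0\notin S$. Since $Z(0)=1$, this step increases $\mathcal W$ by

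$$\mathbf E\big(Z(s)-\max(1,Z_S)\big)_+=\omega(s)-\mathbf E\big(\min(Z(s),Z_S)-1\big)_+ .\tag{23}$$

Hence $\Theta$ is the limit, as $k\to\infty$, of the average over $j$ of the last expectation.

(i) All points of $S$ are at distance at least $\lambda/2$ from $s$. Apply Proposition 6(b) to the parts of $S$ on either side of $s$.

(ii) For $j\ge1$ the set $S$ contains $-\lambda$. Therefore
$$\Theta\ge\mathbf E\big(\min(Z(s),Z(-\lambda))-1\big)_+ .$$
For $\lambda\in[1,2]$ the covariance of $Y(s)$ and $Y(-\lambda)$ is $O(s)$. Their correlation is $O(s^{1-\alpha/2})$, which tends to zero because $\alpha<2$. So, with probability at least $c$, both $Y(s)\ge2s^{\alpha/2}$ and $Z(-\lambda)\ge2$. On this event the minimum is at least $1+s^{\alpha/2}$.

(iii) For $\lambda\ge1$ use $\Delta\le\omega(s)$. For $\lambda<1$, the set $\lambda P_0^k$ meets at most $\lambda k+1$ unit cells. By Proposition 6(a) and (G),
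$$\mathcal W(\lambda P_\varepsilon^k)-\mathcal W(\lambda P_0^k)\le(\lambda k+1)\,\mathbf E\sup_{0\le t\le1}|Z(t+s)-Z(t)|\le C_\gamma(\lambda k+1)s^\gamma .$$
Divide by $k$ and let $k\to\infty$. □

### 5.3. Proof of part (b)

Let $\alpha<\alpha'$, and put
$$G_\alpha(\varepsilon)=m_\alpha(\varepsilon)-m_\alpha(0)=\int_0^\infty\Delta(\lambda,\varepsilon)\lambda^{-d-1}d\lambda .$$
If $m_\alpha=\kappa m_{\alpha'}$ with a constant $\kappa>0$, then $G_\alpha=\kappa G_{\alpha'}$. We show that this is impossible as $\varepsilon\to0$. Put $L=64\log(1/\varepsilon)$. By Lemma 12(i), for either exponent,

$$\int_L^\infty\Theta(\lambda,\varepsilon)\lambda^{-d-1}d\lambda=O(\varepsilon^2).\tag{24}$$

*Case $d\ge\alpha/2$.* Since $\Delta\ge0$, (24) gives
$$G_\alpha(\varepsilon)\ge c\,\varepsilon^{\alpha/2}\int_L^{1/\varepsilon}\lambda^{\alpha/2-d-1}d\lambda-C\varepsilon^2 .$$
The right side is at least $c\varepsilon^dL$ if $d=\alpha/2$, and at least $c\varepsilon^{\alpha/2}/L$ if $d>\alpha/2$.

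Choose $\gamma\in(\alpha/2,\alpha'/2)$ with $\gamma\ne d$. Integrating Lemma 12(iii) for the exponent $\alpha'$, we get $G_{\alpha'}(\varepsilon)\le C\varepsilon^{\min(\gamma,d)}$. In both subcases $G_{\alpha'}=o(G_\alpha)$, a contradiction.

*Case $d<\alpha/2$.* Now $\Omega_\alpha=\int_0^\infty\omega(s)s^{-d-1}ds$ is finite, and
$$G_\alpha(\varepsilon)=\Omega_\alpha\varepsilon^d-R_\alpha(\varepsilon),\qquad R_\alpha(\varepsilon)=\int_0^\infty\Theta(\lambda,\varepsilon)\lambda^{-d-1}d\lambda .$$
The same holds for $\alpha'$. By Lemma 12(i), (ii) and (24),
$$c\,\varepsilon^{\alpha/2}\le R_\alpha(\varepsilon)\le C\varepsilon^{\alpha/2}L,\qquad 0\le R_{\alpha'}(\varepsilon)\le C\varepsilon^{\alpha'/2}L .$$
Both remainders are $o(\varepsilon^d)$. So $G_\alpha=\kappa G_{\alpha'}$ forces first $\Omega_\alpha=\kappa\Omega_{\alpha'}$ and then $R_\alpha=\kappa R_{\alpha'}$. This contradicts the last display, and Proposition 8 is proved. □

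## References

[1] A.S. Kartashov, A.I. Sakhanenko, *On sufficient conditions for a Gaussian approximation of kernel estimates for distribution densities*, Siberian Electronic Mathematical Reports, **15** (2018), 1530–1552.

[2] E. Gine, V. Koltchinskii, L. Sakhanenko, *Kernel density estimators: convergence in distribution for weighted sup-norms*, Probability Theory and Related Fields, **130** (2004), 167–198.

[3] P.J. Bickel, M. Rosenblatt, *On some global measures of the deviations of density function estimates*, Annals of Statistics, **1** (1973), 1071–1095.

[4] L. Sakhanenko, *Asymptotics of suprema of weighted Gaussian fields with applications to kernel density estimators*, Theory of Probability and its Applications, **59**:3 (2015).

[5] J.-M. Azaïs, M. Wschebor, *The tail of the maximum of smooth Gaussian fields on fractal sets*, arXiv:1109.3895.

[6] W. Qiao, *Extremes of locally stationary Gaussian and chi fields on manifolds*, arXiv:2005.07185.

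[7] V.I. Piterbarg, *Discrete and continuous time extremes of Gaussian processes*, Extremes, **7** (2004), 161–177.

[8] M. Weber, *The supremum of Gaussian processes with a constant variance*, Probability Theory and Related Fields, **81** (1989), 585–591.

[9] R.A. Vitale, *The Wills functional and Gaussian processes*, Annals of Probability, **24** (1996), 2172–2178.

[10] J. Mourtada, *Universal coding, intrinsic volumes, and metric complexity*, arXiv:2303.07279.

[11] Z. Kabluchko, M. Schlather, L. de Haan, *Stationary max-stable fields associated to negative definite functions*, Annals of Probability, **37** (2009), 2042–2065.

[12] J. Pickands III, *Upcrossing probabilities for stationary Gaussian processes*, Transactions of the American Mathematical Society, **145** (1969), 51–73.

[13] K. Dębicki, E. Hashorva, P. Liu, *Uniform tail approximation of homogenous functionals of Gaussian fields*, Advances in Applied Probability, **49** (2017), 1037–1066.

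[14] *Exact asymptotics for Gaussian extremes: scalar methods and vector extensions*, arXiv:2612.45775.

[15] S.P. Lalley, *The packing and covering functions of some self-similar fractals*, Indiana University Mathematics Journal, **37** (1988), 699–710.

[16] K.J. Falconer, *On the Minkowski measurability of fractals*, Proceedings of the American Mathematical Society, **123** (1995), 1115–1124.

[17] J. Komlós, P. Major, G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, **32** (1975), 111–131.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., New York: Wiley, 1971.

[19] R. Arratia, L. Goldstein, L. Gordon, *Two moments suffice for Poisson approximations: the Chen–Stein method*, Annals of Probability, **17** (1989), 9–25.
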